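# Lipschitz-Free Error Bounds of Optimal Order for Strongly Monotone Variational Inequalities: Three Evaluations Suffice and Can Be Necessary

Claude

*Autonomous unpublished manuscript*

**Abstract** On the real line, the natural residual of a variational inequality gives an upper error bound under strong monotonicity alone and a lower error bound under Lipschitz continuity alone. We obtain the same separation of hypotheses on every closed convex set, using a parameter-free residual that evaluates the mapping three times. For modulus one and Lipschitz constant $L$, it overestimates the error by a factor of at most $7(1+L)/2$. We then prove lower bounds for all deterministic residuals that evaluate the mapping at the test point and at further feasible points, and whose upper error bound does not involve $L$. No fixed number of evaluations improves the order $L$. One evaluation gives no finite factor unless the set is affine or one-dimensional. With two evaluations, the best order is $L^2$ on the nonnegative orthant in dimension at least three, and also on a certain compact convex subset of the plane. We find the least number of evaluations that gives the order $L$ for every polyhedron and every closed convex cone. For $\mathbb R^n_+$ it is $\min\{n,3\}$.

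**Keywords** Variational inequality, strong monotonicity, Lipschitz continuity, lower error bound, upper error bound, parameter-free residual, oracle complexity

**Mathematics Subject Classification (2010)** 47H05, 47J20, 90C33, 90C60.

## 1 Introduction

A variational inequality (VI), given by a closed convex set $K$ and a mapping $F$, is usually solved by iteration. One must then judge from a few values of $F$ how far a point $u$ is from the solution $u^*$. An upper error bound allows us to accept $u$, and a lower error bound guarantees that a good point is not rejected. The general theory can be found in [2, Chapter 6].

The standard tool is the natural residual $r=u-P_K(u-F(u))$. If $F$ is strongly monotone with modulus $\gamma$ and Lipschitz continuous with constant $L$, then $\|u-u^*\|\le(L+1)\|r\|/\gamma$ by a theorem of Pang [11]. Khanh and Minh [6] reduced this constant and added a lower error bound. They also found that in dimension one the two hypotheses separate:

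$$|u-u^*|\le\max\{1,1/\gamma\}\,|r|,\qquad \min\{1,1/L\}\,|r|\le|u-u^*|. \tag{1}$$

The first inequality needs no Lipschitz condition, and the second needs no monotonicity [6, Theorems 3.2 and 3.3]. Thus a point can be accepted without knowing $L$, and the error is overestimated by a factor that is only linear in $L$. The first inequality already fails on $\mathbb R^2_+$; see [6, Remark 3.1(d)] and [2, Example 6.3.4].

Other residuals give upper error bounds free of $L$ in any dimension. They include the regularized gap function [3, 14], the dual gap function [1], and the normal map, which Kha and Khanh [5] used in response to the example just mentioned. The regularized gap function uses only $F(u)$, and we shall see that no such residual can satisfy both bounds in general. The dual gap function involves the values of $F$ on all of $K$. The normal map at $u-F(u)$, which also appears in Tseng's method [12], uses two evaluations and leads to an overestimation factor of order $L^2$. A stepsize of order $1/L$ reduces this to order $L$, but it requires either knowledge of $L$ or a backtracking search whose length grows with $L$.

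In this paper we determine what it costs to recover (1) in higher dimensions. Three evaluations of $F$ always suffice (Theorem 3.1). We then consider all deterministic residuals that evaluate $F$ at $u$ and at other feasible points, and whose upper error bound is free of $L$. No fixed number of evaluations gives an overestimation factor $o(L)$ (Theorem 3.2). One evaluation gives no finite factor unless $K$ is affine or one-dimensional (Theorem 3.3). Two evaluations cannot improve the order $L^2$ if $K$ has a boundary point that is neither extreme nor flat (Theorem 3.4), and the same happens on a compact subset of the plane (Remark 3.2). Theorem 3.5 gives the exact number of evaluations for polyhedra and closed convex cones.

Our upper error bound rests on approximate normal vectors, a device used in the termination criteria of Monteiro and Svaiter [9]. The new ingredient is the choice of the third point. The lower bounds use indistinguishable instances, in the manner of Nemirovski and Yudin [10], and Minty's extension argument [8].

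## 2 Preliminaries

Let $K\subset\mathbb R^n$ be nonempty, closed and convex. We write $P_K$ for the Euclidean projection onto $K$ and

$$N_K(x)=\{\xi:\langle\xi,z-x\rangle\le0\ \ \forall z\in K\}$$

for the normal cone at $x\in K$. Given $F:K\to\mathbb R^n$, a point $u^*\in K$ solves $\mathrm{VI}(K,F)$ if $-F(u^*)\in N_K(u^*)$. The mapping $F$ is *strongly monotone* with modulus $\gamma>0$ if

$$\langle F(x)-F(z),x-z\rangle\ge\gamma\|x-z\|^2,\quad\forall x,z\in K.$$

In that case a solution $u^*$ satisfies

$$\langle F(x),x-u^*\rangle\ge\gamma\|x-u^*\|^2,\quad\forall x\in K. \tag{2}$$

If $F$ is also continuous, there is exactly one solution [2, Theorem 2.3.3]. For $L\ge1$, let $\mathcal F_L$ be the class of mappings $F:K\to\mathbb R^n$ that are strongly monotone with modulus $1$ and Lipschitz continuous with constant $L$.

A *$k$-point residual* on $K$ is a deterministic rule of the following kind. Given $u\in K$, it evaluates $F$ at $x^1=u$ and then at $x^2,\dots,x^k\in K$, each point being a function of $u$ and the values already obtained. It returns a number $R(u,F)\ge0$ that depends only on $u$ and the $k$ values. The rule may depend on $K$ in any way, and points may be repeated.

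Borrowing terms from finite element analysis [13], we call $R$ *reliable* if

$$\|u-u^*\|\le R(u,F),\quad\forall u\in K,\ \forall F\in\bigcup_{L\ge1}\mathcal F_L.$$

Its *efficiency* $\Phi_R(L)$ is the least constant such that

$$R(u,F)\le\Phi_R(L)\,\|u-u^*\|,\quad\forall u\in K,\ \forall F\in\mathcal F_L,$$

and is $+\infty$ if no such constant exists. The function $\Phi_R$ is nondecreasing. We denote by $\nu(K)$ the least $k$ for which some reliable $k$-point residual on $K$ satisfies $\Phi_R(L)=O(L)$ as $L\to\infty$.

**Remark 2.1**

a) Taking the modulus to be one is a normalization: for modulus $\gamma$, apply the residual to $F/\gamma$. A constant factor in the reliability inequality can be absorbed into $R$.

b) Projecting the values of $F$ onto the subspace parallel to $K$ preserves the solutions, the modulus and the Lipschitz constant. Hence we may work in the affine hull of $K$ and assume that $K$ has nonempty interior.

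c) A rule that does not evaluate $F$ at $u$ cannot distinguish $F$ from a Lipschitz mapping that vanishes at $u$. So the value $F(u)$ is needed for any pair of bounds like (1).

The following lemma is the source of our lower bounds for one and two evaluations.

**Lemma 2.1** *Let $R$ be a reliable $k$-point residual and let $F$ be strongly monotone with modulus $2$. Let $x^1,\dots,x^k$ be the points used to compute $R(u,F)$. If $z\in K$ satisfies*

$$\langle F(x^i),x^i-z\rangle>\|x^i-z\|^2,\quad i=1,\dots,k, \tag{3}$$

*then $R(u,F)\ge\|u-z\|$.*

*Proof.* On the finite set $Z=\{x^1,\dots,x^k,z\}$ put $G(x^i)=F(x^i)$ and $G(z)=0$. For distinct $x,x'\in Z$ we have $\langle G(x)-G(x'),x-x'\rangle>\|x-x'\|^2$, or equivalently

$$\|(2x-G(x))-(2x'-G(x'))\|<\|G(x)-G(x')\|.$$

Thus $G(x)\mapsto2x-G(x)$ is well defined on $G(Z)$ and has a Lipschitz constant $\theta<1$. By Kirszbraun's theorem [7], it extends to a mapping $S:\mathbb R^n\to\mathbb R^n$ with the same constant.

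By the contraction principle, $J=(I+S)/2$ is bijective, and $J^{-1}$ is Lipschitz continuous with constant $2/(1-\theta)$. Moreover,

$$\langle Ja-Jb,a-b\rangle-\|Ja-Jb\|^2=\tfrac14\left(\|a-b\|^2-\|Sa-Sb\|^2\right)\ge0,$$

so $J^{-1}$ is strongly monotone with modulus $1$. It agrees with $G$ on $Z$. Therefore $z$ solves $\mathrm{VI}(K,J^{-1})$ and $R(u,J^{-1})=R(u,F)$. Reliability gives the conclusion. □

We also need a local description of the boundary. Suppose that $n\ge2$, that $K$ has nonempty interior, and that $\bar x\in\partial K$. Choose orthonormal coordinates in which $\bar x+te_n\in\operatorname{int}K$ for some $t>0$. On a small open ball $U\subset\mathbb R^{n-1}$ around the first $n-1$ coordinates of $\bar x$, the function

$$\varphi(y)=\min\{t:(y,t)\in K\}$$

is finite, convex and Lipschitz continuous, and its graph coincides with $\partial K$ near $\bar x$. Write $\hat y=(y,\varphi(y))$. There is $h_0>0$ such that $\hat y+he_n\in K$ for all $y\in U$ and $0\le h\le h_0$. Every subgradient $s\in\partial\varphi(y)$ gives $(s,-1)\in N_K(\hat y)$. We call $(U,\varphi)$ a *chart*.

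A boundary point $\bar x$ is *flat* if some hyperplane $\Pi$ through it satisfies $\operatorname{dist}(x,\Pi)=o(\|x-\bar x\|^2)$ as $x\to\bar x$ in $\partial K$. In a chart with $\bar x=\hat a$, this means that $\varphi$ is differentiable at $a$ and

$$\varphi(y)-\varphi(a)-\langle\nabla\varphi(a),y-a\rangle=o(\|y-a\|^2).$$

## 3 Main results

We begin with the three-point residual. Given $u\in K$, put

$$p=P_K(u-F(u)),\qquad r=u-p,\qquad \xi=r-F(u)\in N_K(p).$$

For $x\in K$ define

$$\varepsilon(x)=\langle\xi,p-x\rangle\ge0,\qquad B(x)=\|u-x\|+\|F(x)+\xi\|+\sqrt{\varepsilon(x)}.$$

The number $R_2(u,F):=B(p)$ is a two-point residual; note that $F(p)+\xi$ is the normal map at $u-F(u)$. If $B(p)=0$, let $q=u$. Otherwise choose, by any fixed rule, a number $\mu\in[B(p),2B(p)]$ and a point

$$q\in\operatorname*{argmin}_{x\in K}\big(\varepsilon(x)+\mu\|x-u\|\big). \tag{4}$$

A minimizer exists because the objective is continuous and coercive on $K$. Finally, set

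$$R_3(u,F)=\min\{B(p),B(q)\}.$$

This residual evaluates $F$ only at $u$, $p$ and $q$, and it uses neither $\gamma$ nor $L$.

**Theorem 3.1** *Let $K\subset\mathbb R^n$ be nonempty, closed and convex, let $u^*$ be a solution of $\mathrm{VI}(K,F)$, and let $u\in K$.*

*(i) If $F$ is strongly monotone with modulus $\gamma$, then*

$$\|u-u^*\|\le\max\{1,1/\gamma\}\,R_3(u,F).$$

*(ii) If $F$ is Lipschitz continuous with constant $L$, then*

$$R_3(u,F)\le\tfrac72(1+L)\|u-u^*\|,\qquad R_2(u,F)\le(1+L)(2+L)\|u-u^*\|.$$

*In particular, $R_2$ and $R_3$ are reliable, and $\nu(K)\le3$.*

*Proof.* (i) Let $x\in K$ and $t=\|x-u^*\|$. By (2),

$$\gamma t^2\le\langle F(x)+\xi,x-u^*\rangle+\varepsilon(x)-\varepsilon(u^*)\le\|F(x)+\xi\|\,t+\varepsilon(x).$$

Hence $t\le\|F(x)+\xi\|/\gamma+\sqrt{\varepsilon(x)/\gamma}$. The triangle inequality gives $\|u-u^*\|\le\max\{1,1/\gamma\}B(x)$. Now take $x=p$ and $x=q$.

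(ii) Put $e=u-u^*$, $d=\|e\|$, $f=F(u)-F(u^*)$ and $\lambda=1+L$. Since $u^*$ is a solution,

$$\varepsilon(x)-\varepsilon(u^*)=\langle F(u)-r,x-u^*\rangle\ge\langle f-r,x-u^*\rangle,\quad\forall x\in K. \tag{5}$$

Taking $x=p$, for which $\varepsilon(p)=0$ and $p-u^*=e-r$, we get

$$0\le\varepsilon(u^*)\le\langle r-f,e-r\rangle=\frac{\|e-f\|^2}{4}-\left\|r-\frac{e+f}{2}\right\|^2.$$

Thus $r$ lies in the closed ball with diameter $[e,f]$. Since $\|e\pm f\|\le\lambda d$, it follows that

$$\|r\|\le\lambda d,\qquad\|r-f\|\le\lambda d,\qquad\varepsilon(u^*)\le\tfrac14\lambda^2d^2. \tag{6}$$

From $F(x)+\xi=F(x)-F(u)+r$ we obtain

$$B(x)\le\lambda\|x-u\|+\lambda d+\sqrt{\varepsilon(x)},\quad\forall x\in K. \tag{7}$$

For $x=p$ this gives $B(p)\le\lambda(\lambda+1)d$, which is the bound for $R_2$.

If $B(p)\le\frac72\lambda d$, the bound for $R_3$ holds. Otherwise $d>0$ and

$$\tfrac72\lambda d<\mu\le4\lambda^2d.$$

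Write $\|q-u\|=sd$. Comparing $q$ with $u^*$ in (4) yields

$$\varepsilon(q)\le\varepsilon(u^*)+\mu d(1-s). \tag{8}$$

*Case 1.* $s\le1$. By (6), (8) and the inequality $\sqrt t\le1+t/4$,

$$\sqrt{\varepsilon(q)}\le\lambda d\sqrt{\tfrac14+4(1-s)}\le\lambda d\left(\tfrac{33}{16}-s\right).$$

So (7) gives $B(q)\le\frac{49}{16}\lambda d$.

*Case 2.* $s>1$. By (8), (5) and (6),

$$\mu d(s-1)\le\varepsilon(u^*)-\varepsilon(q)\le\lambda d\,\|q-u^*\|\le\lambda d^2(s+1).$$

Hence $\frac72(s-1)\le s+1$, that is, $s\le\frac95$. Also $\varepsilon(q)\le\varepsilon(u^*)\le\lambda^2d^2/4$. So (7) gives $B(q)\le\frac{33}{10}\lambda d$.

In both cases $B(q)\le\frac72\lambda d$. □

**Remark 3.1**

a) Part (ii) implies $\frac17\min\{1,1/L\}R_3(u,F)\le\|u-u^*\|$. Thus (1) holds in every dimension with $R_3$ in place of $|r|$, up to the factor $7$ in the second inequality. The proof also works in real Hilbert spaces. Part (i) uses only (2), so it covers strongly pseudomonotone mappings.

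b) If $F$ has modulus $\gamma$ and Lipschitz constant $L$, then

$$\|u-u^*\|\le R_3(u,F/\gamma)\le\tfrac72(1+L/\gamma)\|u-u^*\|.$$

In comparison, the quotient of the two constants in [6, Theorem 3.1] is at least $(L+1)^2/(4\gamma)\ge L/\gamma$, and the upper error bound there cannot be used without knowing $L$.

c) Problem (4) can be solved by a scalar search that uses only projections. If $\operatorname{dist}(\xi,N_K(u))\le2B(p)$, then $q=u$ is admissible with $\mu=2B(p)$. Otherwise put $x_\tau=P_K(u+\tau\xi)$ and $m(\tau)=\|x_\tau-u\|/\tau$. The optimality condition for the projection shows that $x_\tau$ solves (4) with $\mu=m(\tau)$. The function $m$ is continuous and tends to $\operatorname{dist}(\xi,N_K(u))$ as $\tau\downarrow0$. Also $m(1)\le\|r\|\le B(p)$, because $I-P_K$ is nonexpansive and $P_K(p+\xi)=p$. Hence some $\tau\in\,]0,1]$ satisfies $B(p)\le m(\tau)\le2B(p)$.

No fixed number of further evaluations improves the order in Theorem 3.1.

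**Theorem 3.2** *Suppose that $K$ has more than one element. For every $k$ and every reliable $k$-point residual $R$ on $K$,*

$$\liminf_{L\to\infty}\Phi_R(L)/L>0.$$

*Proof.* Choose $u\in K$ and a unit vector $\zeta$ such that $u-t\zeta\in K$ for small $t>0$. Let $\chi_0$ be the indicator of $[0,+\infty[$, and let $\chi_s(t)=\min\{1,\max\{0,1+t/s\}\}$ for $s>0$. Define

$$F_s(x)=2(x-u)+\chi_s(\langle\zeta,x-u\rangle)\,\zeta,\quad s\ge0.$$

For $s>0$ we have $F_s\in\mathcal F_L$ with $L=2+1/s$, and $F_s$ vanishes at $u-\zeta/L$. This point is the solution when $s$ is small.

For all small $s$, the mappings $F_s$ and $F_0$ agree at the $k$ points used to compute $c:=R(u,F_0)$. Hence $R(u,F_s)=c$. Reliability gives $c>0$, and so $\Phi_R(L)\ge cL$ for all large $L$. □

Next we show that the failure of (1) in higher dimensions is not specific to the natural residual or to the orthant.

**Theorem 3.3** *Let $n\ge2$, and let $K\ne\mathbb R^n$ have nonempty interior. Every reliable one-point residual $R$ on $K$ has $\Phi_R(2)=+\infty$.*

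*Proof.* Take an interior point $c$ and a boundary point $a$ nearest to it. Put $\rho=\|c-a\|$ and $j=(c-a)/\rho$. The closed ball with center $c$ and radius $\rho$ lies in $K$, so $-j\in N_K(a)$. Let $\zeta$ be a unit vector orthogonal to $j$. For $0<h<\rho$, the points

$$u=a+hj,\qquad z=a+\tfrac12hj+\tfrac12\sqrt{\rho h}\,\zeta$$

belong to that ball.

For $H>0$, the mapping $F(x)=Hj+2(x-a)$ belongs to $\mathcal F_2$ and has solution $a$. Since $\langle F(u),u-z\rangle=Hh/2+h^2$, condition (3) holds for large $H$. Lemma 2.1 gives $R(u,F)\ge\frac12\sqrt{\rho h}$, whereas $\|u-a\|=h$. Let $h\downarrow0$. □

For two evaluations we construct two affine mappings with the same value at $u$. The first forces the second evaluation to be made near its own solution. The other has a solution much closer to $u$, and the forced evaluation is of little use for it. The next lemma isolates the geometry that this requires.

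**Lemma 3.1** *Let $(U,\varphi)$ be a chart of $K$ and let $C\ge1$. Suppose that for every $T\ge2$ there are $a,c\in U$, a vector $v$ of length $\delta>0$, and subgradients $s\in\partial\varphi(a)$ and $s'\in\partial\varphi(a+v)$ with the following properties. The closed ball with center $a$ and radius $T\delta$ lies in $U$, and the function $D(y)=\varphi(y)-\varphi(a)-\langle s,y-a\rangle$ satisfies*

$$0<D(a+v)\le\delta/T^4, \tag{9}$$

$$\delta\|s'-s\|\le CD(a+v),\qquad D(a+Tv)\le CT^2D(a+v), \tag{10}$$

$$\|c-a\|=T\delta,\qquad D(c)=0. \tag{11}$$

*Then every reliable two-point residual $R$ on $K$ satisfies $\liminf_{L\to\infty}\Phi_R(L)/L^2>0$.*

*Proof.* We may assume that $\Phi_R(2)<+\infty$. Let $\Lambda$ be a Lipschitz constant of $\varphi$. Define the following constants, none of which depends on $T$:

$$M=\sqrt{1+\Lambda^2},\qquad\beta=2\Lambda+1,\qquad\sigma=(M+1)(\Phi_R(2)+1)+1,$$

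$$C_1=2\sigma^2C+(\beta+2)M,\qquad C_2=2\sigma^2C+M^2,\qquad\theta=\frac1{2C_1C_2}.$$

Throughout the proof, $T$ is sufficiently large. Since $U$ is bounded, $\delta\to0$ as $T\to\infty$.

*Step 1. The first mapping.* Put $b=a+v$, $z=a+Tv$ and $H=2\sigma^2\delta^2/D(b)$. By (9), $H\ge2\sigma^2T^4\delta\ge\beta\delta$. Set

$$w=H(-s,1),\qquad w'=(H-\beta\delta)(-s',1),\qquad\eta=w-w'+2(\hat b-\hat a).$$

Then $-w\in N_K(\hat a)$ and $-w'\in N_K(\hat b)$. The last coordinate of $\eta$ is $\eta_n=\beta\delta+2(\varphi(b)-\varphi(a))$. Using (10) and $\|\hat b-\hat a\|\le M\delta$, we get

$$\delta\le\eta_n\le\|\eta\|\le H\|s-s'\|+(\beta+2)M\delta\le C_1\delta. \tag{12}$$

Define

$$\psi(x)=\langle w,x-\hat a\rangle+\|x-\hat a\|^2,\qquad F_1(x)=\nabla\psi(x)=w+2(x-\hat a).$$

Then $\psi\ge0$ on $K$, the mapping $F_1$ belongs to $\mathcal F_2$ and has solution $\hat a$, and $F_1(\hat b)=w'+\eta$. For all $x,x'$,

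$$\langle F_1(x),x-x'\rangle-\|x-x'\|^2=\psi(x)-\psi(x'). \tag{13}$$

Since $\psi(\hat y)=HD(y)+\|\hat y-\hat a\|^2$ for $y\in U$, we have

$$\psi(\hat b)\ge2\sigma^2\delta^2,\qquad\psi(\hat z)\le C_2T^2\delta^2. \tag{14}$$

Apply (13) with $x=\hat b$ and use $-w'\in N_K(\hat b)$. This gives

$$\langle\eta,\hat b-x'\rangle\ge2\sigma^2\delta^2-\psi(x'),\quad\forall x'\in K. \tag{15}$$

The test point is $u=\hat b+he_n$ with $h=\theta\delta/T$. It lies in $K$ and satisfies $\|u-\hat a\|\le(M+1)\delta$. Moreover,

$$\psi(u)\ge Hh\ge2\sigma^2\theta T^3\delta^2>\max\{\sigma^2\delta^2,\psi(\hat z)\}. \tag{16}$$

*Step 2. The location of the second evaluation.* Let $x$ be the second point used to compute $R(u,F_1)$. We claim that $\psi(x)\le\sigma^2\delta^2$.

Suppose not. By (11), $\langle w,\hat c-\hat a\rangle=0$ and $\|\hat c-\hat a\|\ge T\delta\ge\sigma\delta$. Let $x'$ be the point of the segment $[\hat a,\hat c]$ at distance $\sigma\delta$ from $\hat a$. Then $\psi(x')=\sigma^2\delta^2<\min\{\psi(u),\psi(x)\}$. By (13) and Lemma 2.1,

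$$R(u,F_1)\ge\|u-x'\|\ge(\sigma-M-1)\delta>\Phi_R(2)\|u-\hat a\|.$$

This contradicts the definition of $\Phi_R(2)$ and proves the claim.

Applying (15) to $x$ and to $\hat a$, we obtain

$$\langle\eta,\hat b-x\rangle\ge\delta^2,\qquad\langle\eta,\hat b-\hat a\rangle\ge2\delta^2.$$

Furthermore,

$$\hat z-\hat b=(T-1)(\hat b-\hat a)+(D(z)-TD(b))e_n,$$

and $D(z)\ge TD(b)$ by convexity. Since $\eta_n>0$ and $2(T-1)\ge T$, it follows that

$$\langle\eta,u-x\rangle\ge\delta^2,\qquad\langle\eta,\hat z-x\rangle\ge T\delta^2. \tag{17}$$

*Step 3. The second mapping.* Define

$$F_2(x')=F_1(x')+\frac{\langle\eta,x'-u\rangle}{h\eta_n}\,\eta.$$

This mapping is strongly monotone with modulus $2$. By (12), it is Lipschitz continuous with constant $L_T=2+C_1^2T/\theta$. Since $F_2(\hat b)=w'$, its solution is $\hat b$. Since $F_2(u)=F_1(u)$, the computation of $R(u,F_2)$ uses the same points $u$ and $x$.

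We check (3) for $F_2$ and the point $\hat z$. At $u$ it follows from (13) and (16). At $x$, relations (12), (13), (14) and (17) give

$$\begin{aligned}
\langle F_2(x),x-\hat z\rangle-\|x-\hat z\|^2
&=\psi(x)-\psi(\hat z)+\frac{\langle\eta,u-x\rangle\langle\eta,\hat z-x\rangle}{h\eta_n}\\
&\ge-C_2T^2\delta^2+\frac{T^2\delta^2}{\theta C_1}\\
&=C_2T^2\delta^2>0.
\end{aligned}$$

By Lemma 2.1, $R(u,F_2)\ge\|u-\hat z\|\ge(T-1)\delta$. The true error is $\|u-\hat b\|=\theta\delta/T$. Hence

$$\Phi_R(L_T)\ge T(T-1)/\theta$$

for all large real $T$. As $L_T$ is an increasing affine function of $T$, the proof is complete. □

**Theorem 3.4** *Suppose that $K$ has nonempty interior and has a boundary point that is neither extreme nor flat. Then every reliable two-point residual $R$ on $K$ satisfies*

$$\liminf_{L\to\infty}\Phi_R(L)/L^2>0.$$

*The order $L^2$ is attained by $R_2$.*

*Proof.* Take a chart in which the given point is $\hat a$, and fix $T\ge2$. We verify the hypotheses of Lemma 3.1.

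The point $\hat a$ is the midpoint of a nondegenerate segment in $K$. For every $s\in\partial\varphi(a)$, this segment lies in the supporting hyperplane with normal $(s,-1)$. So $D$ vanishes on a nondegenerate segment through $a$, and (11) can be satisfied whenever $\delta$ is small enough. It remains to obtain (9) and (10) for arbitrarily small $\delta$, with $C$ independent of $T$.

*Case 1. $\varphi$ is not differentiable at $a$.* Take $s_0\in\partial\varphi(a)$, and let $s_1\ne s_0$ be a point of $\partial\varphi(a)$ farthest from $s_0$. Put $\zeta=(s_1-s_0)/\|s_1-s_0\|$. Then $s_1$ is the only maximizer of $\langle\zeta,\cdot\rangle$ on $\partial\varphi(a)$. Choose

$$\alpha=\min\{\|s_1-s_0\|,T^{-4}/2\},\qquad s=s_1-\alpha\zeta\in\partial\varphi(a),\qquad v=\delta\zeta.$$

The directional derivative of $\varphi$ at $a$ in the direction $\zeta$ is $\langle s_1,\zeta\rangle$. Hence $D(a+t\zeta)=\alpha t+o(t)$ as $t\downarrow0$.

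Take any $s'\in\partial\varphi(a+v)$. These vectors are bounded, and $\langle s'-s_1,\zeta\rangle\ge0$ by monotonicity of $\partial\varphi$. Their cluster points as $\delta\downarrow0$ lie in $\partial\varphi(a)$. Therefore $s'\to s_1$ and $\|s'-s\|\to\alpha$. Thus (9) and (10) hold with $C=2$ for all small $\delta$.

*Case 2. $\varphi$ is differentiable at $a$.* Let $s=\nabla\varphi(a)$. For a small fixed $t_0>0$, define the continuous function

$$\omega(t)=t^{-2}\max_{\|y-a\|\le t}D(y),\quad0<t\le t_0.$$

By convexity, the maximum is attained on the sphere of radius $t$. Differentiability gives $t\omega(t)\to0$ as $t\downarrow0$. Since $\hat a$ is not flat, $\limsup_{t\downarrow0}\omega(t)>0$.

There are a constant $C_0\ge1$ and arbitrarily small $\delta$ such that

$$\omega(\delta)>0,\qquad\omega(t)\le C_0\,\omega(\delta)\quad\forall t\in[\delta,t_0].$$

Indeed, if $\omega$ is bounded, take a sequence realizing the upper limit. If it is unbounded, take maximizers of $\omega$ on $[1/i,t_0]$ as $i\to\infty$.

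For such a $\delta$, choose $v$ with $\|v\|=\delta$ and $D(a+v)=\delta^2\omega(\delta)$. When $\delta$ is small, (9) holds and

$$D(a+Tv)\le T^2\delta^2\omega(T\delta)\le C_0T^2D(a+v).$$

Let $s'\in\partial\varphi(a+v)$, so that $s'-s\in\partial D(a+v)$. The subgradient inequality, applied to a step of length $\delta$ from $a+v$ in the direction $s'-s$, gives

$$\delta\|s'-s\|\le4\delta^2\omega(2\delta). \tag{18}$$

The right-hand side is at most $4C_0D(a+v)$. Hence (10) holds with $C=4C_0$.

The last assertion follows from Theorem 3.1. □

**Remark 3.2** Three evaluations can be necessary already in the plane. Consider the compact set

$$K=\operatorname{conv}\big(\{(0,0)\}\cup\{(\pm1/i,1/i^2):i\ge1\}\big).$$

On $U=\,]-1/2,1/2[$, its lower boundary is the graph of a convex function $\varphi$. For $i\ge3$, this function is affine on each side of $a=1/i$ near that point, and its slope jumps there by $\alpha=2/(i^2-1)$.

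Given $T$, choose $i$ with $\alpha\le T^{-4}$, and let $s$ and $s'$ be the left and right slopes at $a$. Then $D(a+t)=\alpha\max\{t,0\}$ for small $|t|$. So (9)–(11) hold with $C=1$, $v=\delta$ and $c=a-T\delta$ for small $\delta$. By Lemma 3.1 and Theorem 3.1, the best two-point order on $K$ is $L^2$, and $\nu(K)=3$.

We can now compute $\nu(K)$ for the feasible sets of linearly constrained VIs and conic complementarity problems. A *slab* is the region between two parallel hyperplanes.

**Theorem 3.5** *Let $K$ be a polyhedron or a closed convex cone, of dimension $m\ge1$.*

*(i) If $m=1$ or $K$ is affine, then $\nu(K)=1$.*

*(ii) If $K$ is not affine and $m=2$, or if $m\ge3$ and $K$ is a half-space or a slab in its affine hull, then $\nu(K)=2$.*

*(iii) In all other cases $\nu(K)=3$, and the best order of efficiency of a reliable two-point residual is $L^2$.*

*In particular, $\nu(\mathbb R^n_+)=\min\{n,3\}$.*

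*Proof.* By Remark 2.1(b), we may assume that $m=n$.

(i) For $n=1$ use (1). For $K=\mathbb R^n$ use the residual $\|F(u)\|$.

(ii) Theorem 3.3 gives $\nu(K)\ge2$. For the converse, define for $x\in K$

$$\rho(x)=\sup\{\|z-x\|:z\in K,\ \langle F(x),x-z\rangle\ge\|x-z\|^2\}.$$

This number depends on $F$ only through $F(x)$. For $F\in\mathcal F_L$, inequality (2) and the definition of the normal cone give

$$\|x-u^*\|\le\rho(x)\le\operatorname{dist}(-F(x),N_K(x))\le\|F(x)\|.$$

Hence any rule for choosing $x$ from $u$ and $g:=F(u)$ yields the reliable two-point residual

$$R(u,F)=\min\{\|g\|,\ \|u-x\|+\rho(x)\}.$$

Below, $F\in\mathcal F_L$, $w=F(u^*)$ and $d=\|u-u^*\|$, so that $\|g-w\|\le Ld$. Closed convex cones in the plane are polyhedral, so two cases remain.

*Case 1. In suitable coordinates, $K=I\times\mathbb R^{n-1}$ for a closed interval $I$.* If $t\mapsto g_1t$ has a unique minimizer on $I$, obtain $x$ from $u$ by replacing $u_1$ with this minimizer. Otherwise put $x=u$.

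If $\|g\|\le Ld$, then $R\le Ld$. If not, then $\|g-w\|<\|g\|$, so $\langle g,w\rangle>0$. Since $w=(w_1,0,\dots,0)$, we get $g_1w_1>0$. As $u_1^*$ minimizes $t\mapsto w_1t$ on $I$, it follows that $x_1=u_1^*$. Hence $\|u-x\|\le d$, $\|x-u^*\|\le d$ and $-w\in N_K(x)$. Therefore $\rho(x)\le\|F(x)-w\|\le Ld$ and $R\le(1+L)d$.

*Case 2. $K$ is a polyhedron in the plane.* Let $E_1,\dots,E_N$ be its closed edges, with unit inward normals $j_1,\dots,j_N$. By Hoffman's error bound for linear inequalities [4], there is $\kappa\ge1$ such that

$$\operatorname{dist}(z,E_i)\le\kappa\operatorname{dist}(z,\operatorname{aff}E_i),\quad\forall z\in K,\ \forall i.$$

Fix $\theta\in\,]0,\pi/4[$ such that $\tan2\theta\le1/(2\kappa)$ and distinct normals make an angle greater than $2\theta$.

If $g\ne0$ makes an angle at most $\theta$ with some $j_i$, put $x=P_{E_i}(u)$. Otherwise, let $x$ be the minimizer of $\langle g,\cdot\rangle$ on $K$ if there is exactly one, and let $x=u$ if not.

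If $\|g\|\sin\theta\le Ld$, then $R\le Ld/\sin\theta$. So assume that $Ld<\|g\|\sin\theta$. Then every vector within distance $Ld$ of $g$, in particular $w$, is nonzero and makes an angle less than $\theta$ with $g$.

- Suppose that no $j_i$ is within angle $\theta$ of $g$. Then the shorter arc between the directions of $w$ and $g$ contains no edge normal. Hence $u^*$ is a vertex and $-g$ lies in the interior of $N_K(u^*)$. Thus $x=u^*$, $\rho(x)=0$ and $R\le d$.

- Suppose that $j_i$ is within angle $\theta$ of $g$. The shorter arc between the directions of $w$ and $j_i$ contains no other edge normal, so $u^*\in E_i$. Hence $\|u-x\|\le d$ and $\|x-u^*\|\le d$, and $F(x)$ makes an angle less than $2\theta$ with $j_i$.

  Choose coordinates with $x=0$ and $j_i=(0,1)$. Then $F(x)=(-\tau,H)$ with $H>0$ and $|\tau|\le H/(2\kappa)$. A point $z\ne0$ admissible in the definition of $\rho(x)$ satisfies $z_2\ge0$ and $\tau z_1-Hz_2\ge\|z\|^2$. Therefore
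  $$\tau z_1>0,\qquad|\tau|\ge\|z\|,\qquad z_2\le\|z\|/(2\kappa).$$
  Write $P_{E_i}(z)=(t,0)$. This point is within $\|z\|/2$ of $z$, and $t$ lies between $0$ and $z_1$. So $|t|\ge\|z\|/2$ and $\tau t\ge t^2$.

  If $|t|\le|u_1^*|$, then $|t|\le d\le Ld$. Otherwise $t-u_1^*$ has the sign of $t$, and the inequality $w_1(t-u_1^*)\ge0$ gives $w_1t\ge0$. Then
  $$t^2\le(\tau+w_1)t\le\|F(x)-w\|\,|t|\le Ld\,|t|.$$
  In either case $\|z\|\le2Ld$. Thus $\rho(x)\le2Ld$ and $R\le(1+2L)d$.

This proves that $\Phi_R(L)=O(L)$.

(iii) Here $n\ge3$, and $K$ is not $\mathbb R^n$, a half-space or a slab. By Theorems 3.1 and 3.4, it suffices to find a boundary point that is neither extreme nor flat.

If $K$ is a polyhedron, its lineality space has dimension at most $n-2$. So $K$ has a face of dimension $n-2\ge1$. A relative interior point of this face is not extreme. It is not flat either, because it has two linearly independent normals.

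If $K$ is a cone, choose coordinates with $e_n\in\operatorname{int}K$. Then $K$ is the epigraph of a finite sublinear function $\varphi$ on $\mathbb R^{n-1}$, and no nonzero boundary point is extreme. Suppose that all nonzero boundary points are flat. Then $\varphi$ is differentiable at each $a\ne0$, and the corresponding function $\omega$ tends to zero. The argument for (18) applies to every short vector $v$ and gives

$$\|\nabla\varphi(a+v)-\nabla\varphi(a)\|\le4\|v\|\,\omega(2\|v\|)=o(\|v\|).$$

So $\nabla\varphi$ has zero derivative on $\mathbb R^{n-1}\setminus\{0\}$, which is connected because $n\ge3$. Hence $\varphi$ is linear and $K$ is a half-space, a contradiction. □

## 4 Conclusions

Up to an absolute constant, the univariate error bounds of Khanh and Minh extend to every closed convex set if the mapping is evaluated three times. For deterministic reliable residuals on $\mathbb R^n_+$ with $n\ge3$, the best overestimation factor is infinite with one evaluation, of order $L^2$ with two, and of order $L$ with any fixed number from three on. The last two statements also hold for the second-order cone in dimension at least three and for the positive semidefinite cone of matrices of order at least two, by Theorems 3.2 and 3.5.

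We have counted evaluations of $F$, not projections, and we have not considered randomized residuals. A description of all closed convex sets with $\nu(K)=2$ also remains open.
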